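\documentclass[11pt,a4paper]{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Round}{\textsc{Round}}
\allowdisplaybreaks

\begin{document}

\title{Nearly Tight Time Bounds for Multi-Cluster Optimization on Every Network with Delays and Finite Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Hu proved an ergodic $\mathcal O(1/T)$ rate for a strongly convex problem in which each cluster of agents must agree on a decision, the decisions are tied by affine constraints, and messages are delayed. We determine how fast any algorithm can solve this problem when links carry finitely many bits per step, the network is known, and local computation is unrestricted. Fix the dimensions and a bound on the constraint data and the primal-dual solution, and let $\varepsilon$ be below a fixed inverse polynomial of the network parameters. For every graph, clustering, and choice of delay bounds and bandwidths, the optimal time to reach accuracy $\varepsilon$ is $Q\log(1/\varepsilon)$, up to factors polylogarithmic in the network parameters. Here $Q$ is the quality of the best low-congestion shortcuts for the given clusters. The lower bound covers all randomized algorithms and needs only scalar smooth costs of condition number $3$. The upper bound is deterministic and allows non-smooth costs. On some networks with $n$ agents, logarithmic hop diameter, delay $q$ and bandwidth $\kappa$, each bit of accuracy takes $\sqrt{(q+1)n/\kappa}$ steps, up to such factors. On the same graphs with one cluster, or with singleton clusters, it takes $q+1$.
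\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Two kinds of distributed optimization problems (DOPs) are classical. In consensus optimization all agents share one decision. In resource allocation each agent has its own decision, and a few constraints couple them. Multi-cluster problems \cite{guo,wanghu} put the agents into groups. In the formulation of Wang and Hu \cite{wanghu}, each cluster shares a decision and the decisions of the clusters are coupled, so both classical problems are special cases. Their asynchronous distributed dual proximal gradient (Asyn-DDPG) algorithm runs cluster-wide and network-wide agreements together, tolerates bounded delays, and has an ergodic $\mathcal O(1/T)$ rate for the dual problem.

We ask how far this rate can be improved, and whether the mixture of agreements is really harder than its two special cases. A cluster can exchange messages over its own links, which no other cluster needs but which may form a long path. It can also borrow short routes from the rest of the network, where it competes with other clusters for bandwidth. We show that the cost of this trade-off must be paid again for every few digits of accuracy, and that it determines the best possible linear rate up to logarithmic factors.

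\subsection{Literature Review}

Lower bounds for DOPs on graphs are usually proved for linear-span or zero-respecting methods. This includes the bounds for consensus problems in \cite{scaman}, for mixed affine constraints in \cite{yarmoshik,obzherin}, and for stochastic problems with limited bandwidth in \cite{tyurin}. There the network enters through its distances, spectrum or minimum cuts. Bounds for unrestricted algorithms go back to Tsitsiklis and Luo \cite{tl}; see also \cite{ak,ghadiri}. These count the transmitted bits, whereas we count the elapsed time.

The closest work is in the theory of distributed graph algorithms. Lower bounds of order $\sqrt n$ on graphs of small diameter were found in \cite{pr,dassarma}, and were combined with pointer chasing in \cite{ndp}. Ghaffari and Haeupler \cite{gh} introduced low-congestion shortcuts for computing aggregates within disjoint connected parts, and our $Q$ is a weighted form of their parameter. Haeupler, Wajc and Zuzic introduced moving cuts and obtained them from linear programming duality \cite{hwz20}. They then showed that the shortcut quality $\mathrm{SQ}(G)$ is a lower bound on every graph for problems such as minimum spanning tree \cite{hwz21}. For Laplacian systems on a known graph, \cite{laplace} gives the upper bound $n^{o(1)}\mathrm{SQ}(G)\log(1/\varepsilon)$ and a lower bound of order $\mathrm{SQ}(G)$, up to logarithms, which does not grow with the accuracy.

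To our knowledge, no earlier lower bound multiplies the shortcut quality by $\log(1/\varepsilon)$. The product does not follow from the bounds above, since the digits of a long message can be pipelined. It is in fact false for uncoupled quadratic costs (Remark \ref{rquad}).

This work makes three contributions.
\begin{enumerate}
\item On every multi-cluster network, every randomized algorithm needs $\Omega(Q\lambda^{-3}\log(1/\varepsilon))$ steps once $\log(1/\varepsilon)$ exceeds a constant multiple of $\lambda$, a logarithm of the network parameters (Theorem \ref{tlow}). The main new tool is a lower bound for pointer jumping over a narrow fast channel together with a wide slow channel (Lemma \ref{ltwo}).
\item In fixed dimensions, a deterministic algorithm needs $\mathcal O(Q\lambda^3\log(nR/\varepsilon))$ steps, where $R$ bounds the constraint data and a primal-dual solution (Theorem \ref{tup}). It assumes a known network and free local computation, but no smoothness of the costs and no conditioning of the constraints.
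\item On an explicit family of graphs, the multi-cluster problem takes a factor of nearly $\sqrt n$ longer per bit of accuracy than either classical special case (Theorem \ref{tsep}).
\end{enumerate}

Logarithms are to base $2$. We write $(a)^+\triangleq\max\{a,0\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $\Ball$ for the closed unit ball of the space at hand, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Constants in $\mathcal O$ and $\Omega$ are absolute unless parameters are said to be fixed.

\section{Problem Formulation}

\subsection{Network Model}

\subsubsection{Graphs}
The network is an undirected graph $G$ with $n\ge2$ agents, partitioned into clusters $V_1,\dots,V_N$ of sizes $n_1,\dots,n_N$. As in \cite{wanghu}, $G$ and every cluster are connected.

\subsubsection{Links}
Link $e$ has an integer delay bound $q_e\ge0$ and an integer bandwidth $\kappa_e\ge1$. Its \emph{length} is $\ell_e\triangleq q_e+1$. At each step $t$, each endpoint sends $\kappa_e$ bits over $e$. The receiver can use them from some step in $\{t+1,\dots,t+\ell_e\}$ on, and messages stay in order. Let $D$ be the diameter of $G$ under these lengths, and let
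\[
m\triangleq n\cdot\max_e\ell_e\cdot\max_e\kappa_e,\qquad \lambda\triangleq\lceil\log m\rceil .
\]

\subsubsection{Shortcuts}
A \emph{$\tau$-routing} assigns to each cluster a rooted tree in $G$ that contains the cluster and possibly other agents. Each tree must have depth at most $\tau$, measured by length, and each link $e$ may lie in at most $\tau\kappa_e$ trees. Define
\[
Q\triangleq\min\{\tau\in\mathbb N:\ \tau\ge D\text{ and a $\tau$-routing exists}\}.
\]
Spanning trees of the clusters show that $Q\le m$.

\subsection{The Optimization Problem}

With $x_i\in\mathbb R^M$, $A_i\in\mathbb R^{B\times M}$ and $b_i\in\mathbb R^B$, the problem of \cite{wanghu} reads
\[
\mathrm{(P1)}\quad \min_{x}\ \sum_{i=1}^N\sum_{j\in V_i}F_{ij}(x_i)\quad\text{subject to}\quad\sum_{i=1}^N(A_ix_i-b_i)\preceq0 ,
\]
where $F_{ij}$ stands for the composite cost $f_{ij}+g_{ij}$ of that paper. Agent $j\in V_i$ is given $F_{ij}$, $A_i$ and $b_i$. Throughout, $M,B\ge1$ and $R\ge2$.

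\begin{Assumption}\label{a1}
Each $F_{ij}:\mathbb R^M\to(-\infty,+\infty]$ is proper, closed and $1$-strongly convex.
\end{Assumption}

\begin{Assumption}\label{a2}
With $\Psi$ the indicator function of $\mathbb R^B_+$, the optimality system
\begin{equation}\label{kkt}
s^*_{ij}\in\partial F_{ij}(x_i^*),\qquad \sum_{j\in V_i}s^*_{ij}+A_i^\top\phi^*=0,\qquad \sum_i(A_ix_i^*-b_i)\in\partial\Psi(\phi^*)
\end{equation}
has a solution, and all of $\|x_i^*\|$, $\|s_{ij}^*\|$, $\|\phi^*\|$, $\|A_i\|$, $\|b_i\|$ are at most $R$.
\end{Assumption}

An algorithm may depend on the network and on $M,B,R,\varepsilon$. It may use shared random coins and arbitrary local computation. Let $T^*(\varepsilon)$ be the least number of steps in which some algorithm achieves the following. For every instance satisfying Assumptions \ref{a1}--\ref{a2} and every admissible pattern of delays, with probability at least $2/3$, all agents output points $y_{ij}$ with $\|y_{ij}-x_i^*\|\le\varepsilon$.

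\begin{Remark}
The bounds on $s_{ij}^*$ and $\phi^*$ play the role of the compact multiplier zones in \cite{wanghu}. We add finite bandwidth to that model, since otherwise an unrestricted algorithm could collect the whole instance in about $D$ steps. Finite messages in turn require a bound on $x^*$. The model covers every implementation of Asyn-DDPG that sends words of finite length. It also permits forwarding, compression, and coding across clusters.
\end{Remark}

\section{Hard Instance and Algorithm Development}

\subsection{Hard Instances}\label{shard}

Let $\theta\triangleq2^{-16\lambda}$ and $P\triangleq\theta^{-2}$, and let $k\ge2$ be even. The words of length at most $k$ over $\{0,\dots,P-1\}$ form a tree. Alice owns the words of even length and Bob owns the others. In a \emph{pointer instance}, each word $w$ with $|w|<k$ has an independent uniform label in $\{0,\dots,P-1\}$, known only to its owner. Alice's labels are $X=(X_w)$ and Bob's are $Y=(Y_w)$. The labels define a path $w_0,\dots,w_k$, where $w_0$ is empty and $w_{r+1}$ is $w_r$ followed by its label.

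Put $\beta\triangleq1/(8nP)$. For a word $w=a_1\cdots a_r$ define
\[
c_w\triangleq\sum_{s=1}^ra_s\beta^s,\qquad \chi_w(x)\triangleq\min\big\{1,\,(2-4\beta^{-r}|x-c_w|)^+\big\}.
\]
We \emph{plant} a pointer instance at two agents $v,v'$ as follows. Let $\mu$ be twice the number of agents in the cluster or clusters containing them, and set
\[
u_X\triangleq\mu\sum_{|w|<k\text{ even}}X_w\beta^{|w|+1}\chi_w,\qquad
u_Y\triangleq\mu\sum_{|w|<k\text{ odd}}Y_w\beta^{|w|+1}\chi_w .
\]
Start with the scalar cost $x^2$ at every agent and with $A_i=0$, $b_i=0$. Subtract $\int_0^xu_X$ from the cost of $v$, and $\int_0^xu_Y$ from that of $v'$. If $v\in V_i$ and $v'\in V_{i'}$ with $i\ne i'$, also add $-x$ to the cost of $v$, add $x$ to that of $v'$, and impose $x_i-x_{i'}\le0$. For $M>1$ we add the squares of the other coordinates to every cost, and for $B>1$ we add zero rows.

The places for planting are selected by a variant of the moving cuts of \cite{hwz20}. A \emph{moving cut of height} $h\in\{1,\dots,m\}$ consists of a map $\psi$ from the agents to $\{0,\dots,h\}$ and $K\ge1$ pairs $(v_l,v_l')$ with $\psi(v_l)=0$ and $\psi(v_l')=h$, such that
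\begin{equation}\label{cap}
\Gamma\triangleq\sum_{e=(u,v)}\kappa_e\big(|\psi(u)-\psi(v)|-\ell_e\big)^+\le\lambda K .
\end{equation}
If $K>1$, each pair must lie within one cluster, and different pairs must lie in different clusters.

\subsection{Rescaling Algorithm}

The algorithm refines the decisions and the multipliers together, so that every transmitted number is short. For two agents in one dimension, this idea is due to Tsitsiklis and Luo \cite{tl}.

We now let $\Psi$ in \eqref{kkt} be any proper closed convex function known to all agents, and we let the $F_{ij}$ have any positive modulus of strong convexity. The data $(F_{ij},A_i,b_i,\Psi)$ are \emph{normalized} if \eqref{kkt} has a solution for which the five norms in Assumption \ref{a2} are at most $1$. For normalized data define
\begin{align*}
\widetilde F_{ij}(x)&\triangleq\inf_y\{F_{ij}(y)+\|x-y\|\}-\inf_y\{F_{ij}(y)+\|y\|\},\\
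\widetilde\Psi(\phi)&\triangleq\inf_y\{\Psi(y)+2n\|\phi-y\|\},\\
L_i(x,\phi)&\triangleq\sum_{j\in V_i}\widetilde F_{ij}(x)+\phi^\top(A_ix-b_i),\qquad
H(\phi)\triangleq\widetilde\Psi(\phi)-\sum_i\min_{x\in\Ball}L_i(x,\phi).
\end{align*}
A \emph{$\delta$-tangent} of a convex function $f$ at $x\in\Ball$ is an affine function $a_x$ with $a_x\le f$ on $\Ball$ and $a_x(x)\ge f(x)-\delta$. Algorithm \ref{around} is a form of the shallow-cut ellipsoid method \cite{gls} that uses only such tangents. All agents concerned run identical copies of it, with a fixed rule for every choice. The tangents are obtained from sums of rounded local quantities, as described in Appendix \ref{pphase}.

The full method is Algorithm \ref{amain}. Its parameters are
\[
\rho\triangleq2(M+B)^2,\qquad\delta_2\triangleq\frac1{312\rho^4n^2},\qquad\delta_1\triangleq\frac{\delta_2}{6\rho}.
\]

\begin{algorithm}[t]
\caption{$\Round(f,\delta)$ for $f$ on $\mathbb R^d$}\label{around}
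\begin{algorithmic}[1]
\State $z\gets0$, $U\gets$ identity.
\Loop
\State Form the $2d$ test points $z\pm U_l/(2d)$, where $U_l$ is column $l$ of $U$.
\If{a test point $x$ lies outside $\Ball$} $g\gets x$.
\Else
\State Obtain $\delta$-tangents at $z$ and at all test points.
\State If $a_x(x)>a_z(z)+2\delta$ for a test point $x$, set $g\gets\nabla a_x$. Otherwise \textbf{return} $(z,U)$.
\EndIf
\State Replace $z+U\Ball$ by the ellipsoid of least volume that contains its intersection with $\{y:g^\top(y-z)\le\|U^\top g\|/(2d)\}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Rescaling algorithm}\label{amain}
\begin{algorithmic}[1]
\State Replace $F_{ij}(x)$, $A_i$, $b_i$ by $F_{ij}(Rx)/R^3$, $A_i/R$, $b_i/R^2$.
\For{$k_0\triangleq\lceil\log_n(4R^3/\varepsilon^2)\rceil$ phases}
\State The network computes $(\widehat\phi,W)\gets\Round(H,\delta_1)$.
\State In parallel, the clusters compute $(z_i,U_i)\gets\Round(L_i(\cdot,\widehat\phi),\delta_2)$.
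\State Each agent rounds some $\widehat s_{ij}\in\partial\widetilde F_{ij}(z_i)$ to $\bar s_{ij}$, and rounds $A_iz_i-b_i$ to $r_i$, with errors of norm at most $\delta_2$.
\State Cluster sums and one network sum give
\[
p_{ij}\triangleq\bar s_{ij}-\frac1{n_i}\Big(\sum_{l\in V_i}\bar s_{il}+A_i^\top\widehat\phi\Big),\qquad r\triangleq\sum_ir_i .
\]
\State Without communication, replace the data by
\begin{align*}
F'_{ij}(x)&\triangleq n\big(F_{ij}(z_i+U_ix)-p_{ij}^\top U_ix\big),& A_i'&\triangleq nW^\top A_iU_i,\\
\Psi'(\phi)&\triangleq n\big(\Psi(\widehat\phi+W\phi)-r^\top W\phi\big),& b_i'&\triangleq nW^\top(r_i-A_iz_i+b_i).
\end{align*}
\EndFor
\State Each agent minimizes its current $F_{ij}(x)+\|x\|$ and outputs the minimizer, expressed in the original coordinates.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}

\subsection{Lower Bound}

\begin{Lemma}\label{lplant}
Plant a pointer instance at each pair of a moving cut. Then Assumptions \ref{a1}--\ref{a2} hold with $R=2$, and all costs have $3$-Lipschitz gradients. For each agent in a pair, any point at distance less than $\beta^k/2$ from its optimal decision determines the leaf $w_k$ of that pair.
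\end{Lemma}

The proof is in Appendix \ref{pplant}.

A \emph{two-speed protocol} is a fixed finite sequence of exchanges, each designated as fast or slow. In an exchange, Alice and Bob simultaneously send messages of prescribed lengths. Each message is a function of the sender's input and the earlier messages.

\begin{Lemma}\label{ltwo}
Alice and Bob hold $K$ independent pointer instances. Suppose that after a two-speed protocol with $t\le k/2$ slow exchanges, both name all $K$ leaves with probability at least $2/3$. Then the total numbers of bits in the fast and in the slow exchanges satisfy
\[
C_{\rm fast}+\theta\,C_{\rm slow}\ge\lambda kK .
\]
\end{Lemma}

The proof is in Appendix \ref{ptwo}. Round lower bounds for pointer problems \cite{nw,mnsw} and direct sums via information \cite{cswy} are classical. Two features matter here. The number of fast exchanges is unlimited, and $\theta$ does not depend on $k$. The latter is why no power of $\log\log(1/\varepsilon)$ is lost below.

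\begin{Lemma}\label{lsim}
If the network has a moving cut of height $h$ and $0<\varepsilon\le(2m)^{-300}$, then $T^*(\varepsilon)\ge h\log(1/\varepsilon)/(888\lambda)$.
\end{Lemma}

\begin{Lemma}\label{lcut}
Every multi-cluster network has a moving cut of height $\Omega(Q/\lambda^2)$.
\end{Lemma}

The proofs are in Appendices \ref{psim} and \ref{pcut}. Together with Lemma \ref{lplant}, these two lemmas give the main result.

\begin{Theorem}\label{tlow}
For every multi-cluster network and every $0<\varepsilon\le(2m)^{-300}$,
\[
T^*(\varepsilon)=\Omega\Big(\frac{Q}{\lambda^3}\log\frac1\varepsilon\Big).
\]
This holds even if $M=B=1$, $R=2$, the constraint is known to all agents, all costs have $3$-Lipschitz gradients, and each link $e$ has the constant delay $q_e$.
\end{Theorem}

\begin{Remark}\label{rquad}
Suppose that the costs are scalar quadratics with curvatures in $[1,3]$ and there is no coupling. Each cluster then needs only two sums of coefficients. It can compute them on its own spanning tree, least significant bit first, in $\mathcal O(n\max_e\ell_e+\log(nR/\varepsilon))$ steps. For such costs the network contributes only an additive term. The planted costs prevent this pipelining, because the information needed for the next digit depends on the digits before it.
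\end{Remark}

\subsection{Upper Bound}

\begin{Lemma}\label{lsum}
Let each agent hold an integer vector, such that the sum over any set of agents fits in a prescribed $C$-bit format. In $\mathcal O(Q\lambda C)$ steps, a deterministic procedure gives every agent the sum over its cluster. The same holds for the sum over the network.
\end{Lemma}

\begin{Lemma}\label{lround}
Let $f:\mathbb R^d\to\mathbb R$ be convex and $4n$-Lipschitz, with $d\le M+B$, and let $0<\delta\le1$. Then $\Round(f,\delta)$ uses $\mathcal O(d^3\log(n/\delta))$ tangents and returns an invertible $U$ such that:
\begin{enumerate}
\item[(a)] every $x\in\Ball$ with $f(x)\le\min_\Ball f+\delta$ lies in $z+U\Ball$;
\item[(b)] the set $z+\rho^{-1}U\Ball$ lies in $\Ball$, and $f\le\min_\Ball f+6\rho\delta$ on it.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lphase}
A phase of Algorithm \ref{amain} that starts from normalized data takes $\mathcal O((MB)^5Q\lambda\log^3n)$ steps. It produces normalized data, with the solution
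\begin{equation}\label{new}
x_i'=U_i^{-1}(x_i^*-z_i),\qquad s_{ij}'=nU_i^\top(s_{ij}^*-p_{ij}),\qquad\phi'=W^{-1}(\phi^*-\widehat\phi).
\end{equation}
\end{Lemma}

The proofs are in Appendices \ref{psum}--\ref{pphase}.

\begin{Theorem}\label{tup}
Let Assumptions \ref{a1}--\ref{a2} hold and let $0<\varepsilon\le1$. On every multi-cluster network and for all admissible delays, Algorithm \ref{amain} outputs points with $\|y_{ij}-x_i^*\|\le\varepsilon$ after
\[
\mathcal O\Big((MB)^5\,Q\lambda^3\log\frac{nR}{\varepsilon}\Big)
\]
steps.
\end{Theorem}

The proof is in Appendix \ref{pup}.

\begin{Remark}
For fixed $M,B,R$ and $\varepsilon\le(2m)^{-300}$, the optimal time per bit of accuracy therefore lies between $\Omega(Q\lambda^{-3})$ and $\mathcal O(Q\lambda^3)$. Algorithm \ref{amain} serves to show that the lower bound is nearly attained. It asks for much more local computation, and more knowledge of the network, than Asyn-DDPG does.
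\end{Remark}

\section{A Separating Example}

In this section every link has length $\ell=q+1$ and bandwidth $\kappa$.

\subsection{Example Setup}

We use a graph of the type studied in \cite{pr,dassarma}. Let $S\ge2$ be a power of two. Take $\kappa\ell S$ disjoint paths with $S$ agents each, and let each path be a cluster. Add a complete binary tree with $S$ leaves, whose vertices are singleton clusters. Join the $j$th leaf to the $j$th agent of every path. This network has
\[
n=\kappa\ell S^2+2S-1\le2\kappa\ell S^2,\qquad D\le(2\log S+2)\ell .
\]
In the commodity market of \cite{wanghu}, the paths would be consumer regions and the tree a shared backbone.

\subsection{Example Result}

\begin{Theorem}\label{tsep}
Fix $M,B,R$, and let $0<\varepsilon\le(2m)^{-300}$.
\begin{enumerate}
\item[(a)] On the network above, $T^*(\varepsilon)=\Omega\big(\lambda^{-1}\sqrt{(q+1)n/\kappa}\,\log(1/\varepsilon)\big)$.
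\item[(b)] On the same graph with one cluster, or with singleton clusters only, $T^*(\varepsilon)=\mathcal O\big(\lambda^4(q+1)\log(1/\varepsilon)\big)$.
\item[(c)] On every multi-cluster network with these link parameters,
\[
T^*(\varepsilon)=\mathcal O\Big(\lambda^3\big(D+\sqrt{(q+1)n/\kappa}\big)\log(1/\varepsilon)\Big).
\]
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{psep}. Part (c) shows that the exponents in (a) are the worst possible at this diameter.

\begin{Remark}
Asyn-DDPG sends longer vectors inside clusters than between them. The proof of (a) uses only the bandwidth of the binary tree. Widening all other links therefore affects (a) only through the values of $m$ and $\lambda$.
\end{Remark}

\section{Conclusion}

On a known network with delays and finite bandwidth, in fixed dimensions and at high accuracy, the best linear rate for the multi-cluster problem is set by the shortcut quality of its clusters, up to polylogarithmic factors. This quantity can far exceed the diameter, so combining cluster-wide and network-wide agreements has a cost that neither classical problem has. We leave open the gap of $\lambda^6$ between Theorems \ref{tlow} and \ref{tup}, the optimal dependence on $M$ and $B$, and the case of moderate accuracy.

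\section{Appendix}

We use two published facts.
\begin{enumerate}
\item[(F1)] If $Z$ is a sum of independent indicators and $y\ge6\mathbb EZ$, then $\Prob(Z\ge y)\le2^{-y}$ \cite[Thm.~4.4]{mu}.
\item[(F2)] There is an absolute constant $c_1\in(0,1]$ with the following property \cite{bartal}. Every metric space on $n\ge2$ points has a random partition into pieces of diameter at most $1$ in which each point is \emph{padded} with probability at least $1/2$. A point is padded if its piece contains the ball of radius $c_1/\log n$ around it.
\end{enumerate}

\subsection{Proof of Lemma \ref{lplant}}\label{pplant}

Different pairs affect different clusters, so consider one pair. Let $J_w$ be the open interval of radius $\beta^{|w|}/2$ around $c_w$, which is where $\chi_w>0$. The intervals of the children of $w$ are disjoint. They lie within distance $P\beta^{|w|+1}\le\beta^{|w|}/4$ of $c_w$, where $\chi_w=1$. Hence the regions in which the different $\chi_w$ have non-zero slope are disjoint. Each term of $u_X$ or $u_Y$ has slope at most $4\mu P\beta\le1$ in absolute value, since $\mu\le2n$. Thus $u_X$ and $u_Y$ are $1$-Lipschitz, and the derivative of every cost has slopes in $[1,3]$.

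Let $c\triangleq c_{w_k}\in[0,P\beta]$. For $|w|<k$, the value $\chi_w(c)$ is $1$ if $w$ is on the path and $0$ otherwise. Therefore
\begin{equation}\label{root}
u_X(c)+u_Y(c)=\mu c\le1/4,\qquad u_X(c),u_Y(c)\ge0 .
\end{equation}
If the pair lies in one cluster, \eqref{root} says that the derivatives of that cluster sum to zero at $c$, and we take $\phi^*=0$. If it lies in clusters $i\ne i'$, then \eqref{kkt} holds with $x_i^*=x_{i'}^*=c$ and $\phi^*=1-2n_ic+u_X(c)\in[3/4,5/4]$. Clusters that meet no pair have the decision $0$. All norms in Assumption \ref{a2} are at most $5/4$. Finally, the intervals $J_w$ of the leaves are disjoint, so a point of $J_{w_k}$ determines $w_k$. \qed

\subsection{Proof of Lemma \ref{ltwo}}\label{ptwo}

First consider one instance, and let each player also hold a finite private random variable. The labels and these two variables are independent. A player's \emph{side} consists of that player's labels and private variable. By induction over the exchanges, the two sides remain independent given any prefix of the transcript.

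Let $I_{\rm fast}$ and $I_{\rm slow}$ be the sums of $I(X,Y;\text{exchange}\mid\text{earlier exchanges})$ over the fast and the slow exchanges. Let $\varsigma$ be the probability that both players name $w_k$. Steps 1--3 prove
\begin{equation}\label{single}
I_{\rm fast}+\theta I_{\rm slow}\ge4\lambda k(\varsigma-2\theta)-k .
\end{equation}

Let $\mathcal A_w$ be the event that Alice's labels at the proper prefixes of $w$ all point towards $w$. Define $\mathcal B_w$ likewise for Bob. Then $\mathcal R_w\triangleq\mathcal A_w\cap\mathcal B_w$ is the event that $w$ lies on the path. Let $\Pi_j$ be the transcript just before the $j$th slow exchange, and let $\Pi_{t+1}$ be the whole transcript. Put
\[
\gamma_j(w)\triangleq\begin{cases}\Prob(\mathcal B_w\mid\Pi_j)&\text{if Alice owns }w,\\ \Prob(\mathcal A_w\mid\Pi_j)&\text{if Bob owns }w,\end{cases}
\qquad\sigma(w)\triangleq\min\{j:\gamma_j(w)\ge\theta\},
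\]
with $\min\emptyset=\infty$, and let $\bar\sigma(w)\triangleq\min\{\sigma(w),t+1\}$. Informally, $\sigma(w)$ is the time at which the owner of $w$ starts to suspect that $w$ matters. The events shrink along a path, so $\sigma(w_r)\le\sigma(w_{r+2})$. Call a level $r\in\{0,\dots,k-1\}$ \emph{early} if $\sigma(w_{r+1})\le\bar\sigma(w_r)$.

\emph{Step 1: many levels are early.} Given Alice's side and $\Pi_{t+1}$, her answer $w$ is correct with probability at most $\Prob(\mathcal B_w\mid\Pi_{t+1})$. So the probability that she is correct while this quantity is below $\theta$ is at most $\theta$. The same holds for Bob. Hence, with probability at least $\varsigma-2\theta$, both $\Prob(\mathcal A_w\mid\Pi_{t+1})$ and $\Prob(\mathcal B_w\mid\Pi_{t+1})$ are at least $\theta$ at $w=w_k$. On this event $\sigma(w_r)\le t+1$ for all $r$.

On the same event, if neither level $2s$ nor level $2s+1$ is early, then $\sigma(w_{2s+2})\ge\sigma(w_{2s})+2$. Since $\sigma(w_{2s})$ is non-decreasing in $s$, this happens for at most $t/2$ of the $k/2$ values of $s$. At least $(k-t)/2\ge k/4$ levels are therefore early, and
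\begin{equation}\label{early}
\mathbb E[\text{number of early levels}]\ge(\varsigma-2\theta)k/4 .
\end{equation}

\emph{Step 2: an early level requires information.} Fix a word $w$ of Alice with $|w|<k$, and let $\Pi^w\triangleq\Pi_{\bar\sigma(w)}$ be the stopped transcript. It determines the set $\mathcal S\triangleq\{a:\sigma(wa)\le\bar\sigma(w)\}$. On $\mathcal R_w$, level $|w|$ is early exactly when $X_w\in\mathcal S$. For transcripts compatible with $\mathcal R_w$, independence of the sides gives
\[
\gamma_j(wa)=\Prob(\mathcal A_w,X_w=a\mid\Pi_j)\le\Prob(X_w=a\mid\Pi_j,\mathcal A_w)=\Prob(X_w=a\mid\Pi_j,\mathcal R_w).
\]
Under $\Prob(\cdot\mid\mathcal R_w)$, the right side is a non-negative martingale in $j$ with mean $1/P=\theta^2$. The maximal inequality yields $\Prob(a\in\mathcal S\mid\mathcal R_w)\le\theta$ for each $a$. An independent copy of $X_w$ thus lies in $\mathcal S$ with probability at most $\theta$. Data processing for relative entropy, applied to membership in $\mathcal S$, gives
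\[
I(X_w;\Pi^w\mid\mathcal R_w)\ge\Prob(X_w\in\mathcal S\mid\mathcal R_w)\log(1/\theta)-1 .
\]
Let $\iota_w$ be the left side multiplied by $\Prob(\mathcal R_w)$, and define $\iota_w$ symmetrically for Bob's words. Since $\sum_{|w|<k}\Prob(\mathcal R_w)=k$ and $\log(1/\theta)=16\lambda$, inequality \eqref{early} shows that $\sum_w\iota_w$ is at least the right side of \eqref{single}.

\emph{Step 3: slow exchanges supply little of it.} Order Alice's words by non-decreasing length, and let $X_{<w}$ be her labels before $w$. They determine $\mathcal A_w$, and they are independent of $X_w$ given $\mathcal R_w$. Hence $I(X_w;\Pi^w\mid\mathcal R_w)\le I(X_w;\Pi^w\mid X_{<w},\mathcal R_w)$.

Let $\pi$ range over the values of transcript prefixes at which $\Pi^w$ has not yet stopped, and let $(\xi_\pi,\zeta_\pi)$ be the next messages of Alice and Bob. The chain rule and independence of the sides give
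\begin{align*}
\iota_w&\le\sum_\pi\Prob(\pi,\mathcal R_w)\,I(X_w;\xi_\pi,\zeta_\pi\mid X_{<w},\pi,\mathcal R_w)\\
&=\sum_\pi\Prob(\pi)\,\Prob(\mathcal B_w\mid\pi)\,\Prob(\mathcal A_w\mid\pi)\,I(X_w;\xi_\pi\mid X_{<w},\pi,\mathcal A_w)\\
&\le\sum_\pi\Prob(\pi)\,\Prob(\mathcal B_w\mid\pi)\,I(X_w;\xi_\pi\mid X_{<w},\pi).
\end{align*}
The last line uses that $X_{<w}$ determines $\mathcal A_w$. If the exchange after $\pi$ is slow, then $\Prob(\mathcal B_w\mid\pi)<\theta$, because otherwise $\Pi^w$ would have stopped. If it is fast, we bound this factor by $1$.

After these replacements, extend the sum to all prefixes and sum over Alice's words, using $\sum_wI(X_w;\xi_\pi\mid X_{<w},\pi)=I(X;\xi_\pi\mid\pi)$. Do the same for Bob. Independence of the sides gives
\[
I(X;\xi_\pi\mid\pi)+I(Y;\zeta_\pi\mid\pi)=I(X,Y;\xi_\pi,\zeta_\pi\mid\pi).
\]
Thus $\sum_w\iota_w\le I_{\rm fast}+\theta I_{\rm slow}$, which proves \eqref{single}.

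\emph{Step 4: $K$ instances.} For each $l$, fix the values of instances $1,\dots,l-1$, and treat the labels of instances $l+1,\dots,K$ as private variables. Apply \eqref{single} to instance $l$ and average over the fixed values. The average of $\varsigma-2\theta$ is at least $1/2$, so the averaged right side is at least $2\lambda k-k\ge\lambda k$. Now sum over $l$. By the chain rule, the $K$ terms belonging to one exchange add up to its information about all instances given the earlier exchanges. This is at most its length. \qed

\subsection{Proof of Lemma \ref{lsim}}\label{psim}

Let $k$ be the largest even integer with $37\lambda k\le\log(1/\varepsilon)$. Since $\log(1/\varepsilon)\ge300\lambda$, we have $k\ge8$ and $k\ge\log(1/\varepsilon)/(74\lambda)$. Since $\log(1/\beta)\le36\lambda$, we also have $\varepsilon<\beta^k/2$.

Plant $K$ independent pointer instances at the pairs of the cut, and let link $e$ always have delay $q_e$. Take an algorithm that succeeds in $T$ steps. Fix its coins so that it succeeds with probability at least $2/3$ over the labels. Alice knows the data of all agents except the $v_l'$, and Bob knows the data of all agents except the $v_l$.

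Divide time into $t\triangleq\lceil T/h'\rceil$ windows of $h'\triangleq\lceil h/2\rceil$ steps. We maintain that, at the start of a window, both players know all messages sent in earlier windows. Inside a window we use the simulation of \cite{dassarma,hwz20}. At its step $s\in\{1,\dots,h'\}$, Alice computes the outgoing messages of the agents with $\psi\le h-s$, and Bob those of the agents with $\psi\ge s$. Each player knows the data of these agents. Every agent is covered by a player, because $2s\le h+1$.

Suppose that Alice covers $v$ at step $s$. She has covered $v$ at all earlier steps of the window. The only new message that $v$ receives over $e=(u,v)$ was sent at step $s-\ell_e$. She knows it unless $s-\ell_e\ge1$ and she did not cover $u$ at that step. In that case Bob covered $u$, and he sends the message in a fast exchange before step $s$. This can happen only if
\[
h-\psi(u)+\ell_e<s\le h-\psi(v),
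\]
that is, for at most $(\psi(u)-\psi(v)-\ell_e)^+$ values of $s$. So Bob sends at most $\Gamma$ fast bits per window, and by symmetry so does Alice.

Each window ends with one slow exchange, in which the players send all the messages they computed in that window. It has at most $2h'n^2\max_e\kappa_e\le2m^3\le1/\theta$ bits. After the last window the players can compute the outputs of their agents in the pairs. By Lemma \ref{lplant}, both obtain all $K$ leaves with probability at least $2/3$.

By Lemma \ref{ltwo} and \eqref{cap}, either $t>k/2$ or $\lambda kK\le t(2\Gamma+1)\le3\lambda Kt$. In both cases $t\ge k/3\ge2$. Hence
\[
T>(t-1)h'\ge\frac{kh}{12}\ge\frac{h\log(1/\varepsilon)}{888\lambda}.
\]
\qed

\subsection{Proof of Lemma \ref{lcut}}\label{pcut}

Take two agents at distance $D$, and let $\psi$ be the distance from the first. This is a moving cut with $h=D$, $K=1$ and $\Gamma=0$. We may therefore assume $Q>c_2\lambda^2D$ for a large absolute constant $c_2$. Put
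\[
\tau\triangleq Q-1,\qquad a\triangleq\frac{\tau}{1152\lambda},\qquad\varrho\triangleq\frac{c_1}{\lambda}.
\]
For large $c_2$ we have $a\ge2D$ and $a\varrho\ge2$. By the definition of $Q$, there is no $\tau$-routing.

\emph{Step 1: link weights.} Let $\mathcal T_i$ be the set of rooted trees of depth at most $\tau$ that contain $V_i$. It is non-empty since $\tau\ge D$. Suppose that distributions on the sets $\mathcal T_i$ gave every link $e$ an expected load of at most $\tau\kappa_e/6$. Sample the trees independently. By (F1), a given link has load above $\tau\kappa_e$ with probability at most $2^{-\tau}\le n^{-2}$. A union bound would then give a $\tau$-routing. So no such distributions exist, and the minimax theorem yields weights $\omega_e\ge0$ with
\begin{equation}\label{dual}
\sum_e\kappa_e\omega_e=1,\qquad\sum_i\min_{\mathsf T\in\mathcal T_i}\ \sum_{e\in\mathsf T}\omega_e>\frac\tau6 .
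\end{equation}

\emph{Step 2: many separated agents at one scale.} For $j=0,\dots,\lambda+1$, put $r_j\triangleq2^j/n$. Let $\mathrm{dist}_j$ be the shortest-path metric for the link costs $\ell_e/a+\omega_e/r_j$. Let $S_i^{-1}\triangleq V_i$, and let $S_i^j$ be a maximal subset of $S_i^{j-1}$ whose pairwise $\mathrm{dist}_j$-distances exceed $1$. The last metric has diameter at most $D/a+1/2\le1$, so $S_i^{\lambda+1}$ is a single agent.

By maximality, each agent of $S_i^{j-1}\setminus S_i^j$ is joined to $S_i^j$ by a path of length at most $a$ and weight at most $r_j$. These paths connect $V_i$. In their union, every vertex is within length $(\lambda+2)a\le\tau$ of the last agent. A shortest-path tree of the union therefore belongs to $\mathcal T_i$, and its weight is at most $\sum_{j=0}^{\lambda+1}(|S_i^{j-1}|-1)r_j$. Over all clusters, the terms with $j=0$ contribute at most $1$. By \eqref{dual},
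\[
\sum_{j=0}^{\lambda}2r_j\sum_i\big(|S_i^j|-1\big)\ge\frac\tau{12}.
\]
There are at most $2\lambda$ values of $j$. For each, the clusters with $|S_i^j|\ge2$ fall into at most $\lambda$ classes $\nu\le|S_i^j|<2\nu$, where $\nu\ge2$ is a power of two. Hence some $j$, $\nu$ and class $\mathcal I$ satisfy
\begin{equation}\label{scale}
r_j\,\nu\,|\mathcal I|\ge\frac{\tau}{96\lambda^2}.
\end{equation}

\emph{Step 3: a random cut.} Apply (F2) to $\mathrm{dist}_j$, and mark each piece independently with probability $1/\nu$. Let $Z$ be the union of the unmarked pieces. With the distance to the empty set taken as $\infty$, define
\[
\psi(v)\triangleq\Big\lfloor\frac a2\min\{\varrho,\mathrm{dist}_j(v,Z)\}\Big\rfloor,\qquad h\triangleq\Big\lfloor\frac{a\varrho}2\Big\rfloor .
\]
Then $1\le h\le m$ and $h\ge a\varrho/4=\Omega(Q/\lambda^2)$.

For each $i\in\mathcal I$, fix $\nu$ agents of $S_i^j$. They always lie in different pieces. Call the cluster \emph{split} if exactly one of them lies in a marked piece and that agent is padded. This has probability at least $\frac12(1-1/\nu)^{\nu-1}>1/6$. A split cluster contains an agent with $\psi=0$ and an agent with $\psi=h$, which form its pair. The number $K$ of pairs satisfies $\mathbb EK>|\mathcal I|/6$.

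For $e=(u,v)$ put $y_e\triangleq a\omega_e/r_j$. Then $|\psi(u)-\psi(v)|\le\lceil(\ell_e+y_e)/2\rceil$. This is at most $\ell_e$ if $y_e\le\ell_e$, and at most $y_e+1\le y_e+\ell_e$ otherwise. So $e$ contributes at most $\kappa_ey_e$ to $\Gamma$. It contributes nothing unless an endpoint lies in a marked piece, which has probability at most $2/\nu$. By \eqref{dual} and \eqref{scale},
\[
\mathbb E\Gamma\le\frac{2a}{\nu r_j}\le\frac{192\,a\lambda^2|\mathcal I|}{\tau}=\frac{\lambda|\mathcal I|}6<\lambda\,\mathbb EK .
\]
Some outcome therefore has $\Gamma<\lambda K$, and in particular $K\ge1$. \qed

\subsection{Proof of Lemma \ref{lsum}}\label{psum}

We use the random offsets of \cite{lmr}. Fix a $Q$-routing, and divide time into slots of $6\lambda C$ steps. Give tree $i$ an independent uniform offset $o_i\in\{1,\dots,Q\}$. A non-root vertex at depth $y$ sends its partial sum to its parent in slot $o_i+Q-y$. Agents outside $V_i$ contribute zero.

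The number of trees that use link $e$ in a given slot has mean at most $\kappa_e$. By (F1), it reaches $6\lambda\kappa_e$ with probability at most $m^{-6}$. There are at most $m^3$ pairs of a link and a slot. We can therefore fix the offsets in advance so that all messages fit in their slots.

A message sent over $e$ in slot $s$ is usable by the start of slot $s+\ell_e$, which is when the parent needs it. Early arrivals are stored. The roots have their sums by slot $2Q$, and the time-reversed schedule distributes them. For the network sum, use one shortest-path tree of $G$, whose depth is at most $D\le Q$. \qed

\subsection{Proof of Lemma \ref{lround}}\label{pround}

Let $\mathcal L$ be the level set in (a). Whenever a cut is made at a test point $x$, we have $g^\top(y-x)<0$ for all $y\in\mathcal L$. For $x\notin\Ball$ this is clear. In the other case,
\[
a_x(y)\le f(y)\le f(z)+\delta\le a_z(z)+2\delta<a_x(x).
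\]
In particular $g\ne0$. Since $g^\top(x-z)\le\|U^\top g\|/(2d)$, every ellipsoid contains $\mathcal L$. This proves (a).

In suitable coordinates, the part kept by a cut is $\{y\in\Ball:y_1\ge-1/(2d)\}$. With $\alpha\triangleq1/(3d)$, it lies in the ellipsoid
\[
\|y\|^2+\alpha(y_1-1)\big(y_1+\tfrac1{2d}\big)\le1 .
\]
The squared volume ratio of this ellipsoid to $\Ball$ is at most
\[
\frac{(1+\alpha/(2d)+\alpha^2/4)^d}{1+\alpha}\le\exp\Big(-\frac\alpha2+\frac{3d\alpha^2}4\Big)=\exp\Big(-\frac1{12d}\Big).
\]
Shrinking $\Ball$ towards a minimizer shows that $\mathcal L$ contains a ball of radius $\delta/(8n)$. So $U$ stays invertible, and there are at most $24d^2\ln(8n/\delta)$ cuts. Each iteration uses at most $2d+1$ tangents.

At termination all test points lie in $\Ball$ and satisfy $f\le f(z)+3\delta$. Their convex hull contains $z+\rho^{-1}U\Ball$, because $\rho\ge2d^{3/2}$. Any $g\in\partial f(z)$ therefore has $\|U^\top g\|\le3\rho\delta$. A minimizer over $\Ball$ lies in $z+U\Ball$, so $f(z)\le\min_\Ball f+3\rho\delta$. This proves (b). \qed

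\subsection{Proof of Lemma \ref{lphase}}\label{pphase}

\emph{Step 1: the surrogate problem.} If $s\in\partial f(x)$ and $\|s\|\le a$, then $\inf_y\{f(y)+a\|\cdot-y\|\}$ is finite, convex and $a$-Lipschitz, and it has the subgradient $s$ at $x$. Indeed, it is bounded below by $f(x)+s^\top(\cdot-x)$, with equality at $x$.

Hence the given solution satisfies \eqref{kkt} also for $\widetilde F_{ij}$ and $\widetilde\Psi$. So $(x^*,\phi^*)$ is a saddle point of
\[
L(x,\phi)\triangleq\sum_iL_i(x_i,\phi)-\widetilde\Psi(\phi).
\]
Call its value $L^*$. Then $\min_\Ball H=H(\phi^*)=-L^*$. The function $H$, and each $L_i(\cdot,\phi)$ with $\phi\in\Ball$, is convex and $4n$-Lipschitz.

\emph{Step 2: tangents and running time.} To obtain a $\delta$-tangent of $L_i(\cdot,\phi)$ at $x\in\Ball$, each agent takes the value and a subgradient of $\widetilde F_{ij}$ at $x$. These $M+1$ numbers lie in $[-1,1]$. The agent rounds them to multiples of $\delta/(6nM)$, and the cluster sums them. Together with the known affine term of $L_i$, this gives an exact tangent up to an error of at most $\delta/2$ on $\Ball$. Subtracting $\delta/2$ gives a $\delta$-tangent.

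To obtain a $\delta$-tangent of $H$ at $\phi\in\Ball$, the clusters run $\Round(L_i(\cdot,\phi),\delta/(24\rho n))$ in parallel. Those that finish early wait out the worst-case running time. By Lemma \ref{lround}(b), the resulting centers $\bar x_i\in\Ball$ minimize $L_i(\cdot,\phi)$ over $\Ball$ to within $\delta/(4n)$. A tangent of $\widetilde\Psi$ at $\phi$, minus $\sum_iL_i(\bar x_i,\cdot)$, is therefore a $(\delta/4)$-tangent of $H$. Its unknown coefficients are $\sum_{i,j}\widetilde F_{ij}(\bar x_i)$ and $\sum_i(A_i\bar x_i-b_i)$, whose terms have norm at most $2$. One network sum of rounded terms gives this affine function to within $\delta/4$ on $\Ball$. Subtracting $\delta/4$ gives a $\delta$-tangent.

Put $\Lambda\triangleq\log(2nMB)$. All tolerances are at least $2^{-\mathcal O(\Lambda)}$, so every transmitted number has $\mathcal O(\Lambda)$ bits. By Lemma \ref{lround}, a run of $\Round$ in the clusters uses sums of total length $\mathcal O(M^4\Lambda^2)$. A phase uses sums of total length
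\[
\mathcal O\big(B^3\Lambda(M^4\Lambda^2+B\Lambda)\big)=\mathcal O\big((MB)^5\log^3n\big).
\]
Lemma \ref{lsum} gives the stated time.

\emph{Step 3: the new solution.} The point \eqref{new} solves \eqref{kkt} for the new data. The first condition follows from the chain rule. The second follows from $\sum_jp_{ij}=-A_i^\top\widehat\phi$. The third follows from
\[
\sum_i(A_i'x_i'-b_i')=nW^\top\Big(\sum_i(A_ix_i^*-b_i)-r\Big).
\]
Lemma \ref{lround}(a) gives $\|\phi'\|\le1$. By Lemma \ref{lround}(b),
\[
\sum_i\Big(L_i(x_i^*,\widehat\phi)-\min_\Ball L_i(\cdot,\widehat\phi)\Big)=L(x^*,\widehat\phi)+H(\widehat\phi)\le L^*+H(\widehat\phi)\le6\rho\delta_1=\delta_2 .
\]
Every term on the left is non-negative, so Lemma \ref{lround}(a) also gives $\|x_i'\|\le1$.

\emph{Step 4: the new constraint data.} Let $\mathcal X_i\triangleq z_i+\rho^{-1}U_i\Ball$ and $\mathcal J\triangleq\widehat\phi+\rho^{-1}W\Ball$. These sets lie in unit balls, so $\|U_i\|,\|W\|\le\rho$. Hence $\|b_i'\|\le n\rho\delta_2\le1$. For $x\in\prod_i\mathcal X_i$ and $\phi\in\mathcal J$, Lemma \ref{lround}(b) gives
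\[
L(x,\phi)\ge-H(\phi)\ge L^*-\delta_2,\qquad L(x,\widehat\phi)\le-H(\widehat\phi)+6\rho n\delta_2\le L^*+6\rho n\delta_2 .
\]
By concavity, $L(x,\phi)\le2L(x,\widehat\phi)-L(x,2\widehat\phi-\phi)$, and $2\widehat\phi-\phi\in\mathcal J$. Thus $|L-L^*|\le\eta\triangleq13\rho n\delta_2$ on $\prod_i\mathcal X_i\times\mathcal J$. If $x$ differs from $z$ only in block $i$, then
\[
L(x,\phi)-L(z,\phi)-L(x,\widehat\phi)+L(z,\widehat\phi)=(\phi-\widehat\phi)^\top A_i(x_i-z_i).
\]
It follows that
\begin{equation}\label{cross}
\|W^\top A_iU_i\|\le4\rho^2\eta .
\end{equation}
The choice of $\delta_2$ means that $24\rho^3\eta=1/n$. In particular $\|A_i'\|\le1$.

\emph{Step 5: the new subgradients.} The convex functions
\[
E_{ij}(x)\triangleq\widetilde F_{ij}(x)-\widetilde F_{ij}(x_i^*)-s_{ij}^{*\top}(x-x_i^*)
\]
are non-negative. For $x\in\mathcal X_i$ we have $x-x_i^*\in2U_i\Ball$, and also $\phi^*-\widehat\phi\in W\Ball$. By \eqref{kkt}, \eqref{cross} and Lemma \ref{lround}(b),
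\[
\sum_{j\in V_i}E_{ij}(x)=L_i(x,\widehat\phi)-L_i(x_i^*,\widehat\phi)+(\phi^*-\widehat\phi)^\top A_i(x-x_i^*)\le6\rho\delta_2+8\rho^2\eta\le9\rho^2\eta .
\]
Since $\widehat s_{ij}-s_{ij}^*\in\partial E_{ij}(z_i)$, this gives $\|U_i^\top(\widehat s_{ij}-s_{ij}^*)\|\le9\rho^3\eta$. After rounding, $\|U_i^\top(\bar s_{ij}-s_{ij}^*)\|\le10\rho^3\eta$. Finally,
\[
p_{ij}-s_{ij}^*=(\bar s_{ij}-s_{ij}^*)-\frac1{n_i}\sum_{l\in V_i}(\bar s_{il}-s_{il}^*)-\frac1{n_i}A_i^\top(\widehat\phi-\phi^*).
\]
Hence $\|s_{ij}'\|\le n(10+10+4)\rho^3\eta=1$. \qed

\subsection{Proof of Theorem \ref{tup}}\label{pup}

The first line of Algorithm \ref{amain} produces normalized data, with the solution $(x^*/R,s^*/R^2,\phi^*/R)$. By Lemma \ref{lphase}, the data remain normalized. Consider one agent after the last phase. Let $F$ be its cost, let $(x',s')$ be its part of the solution, and let $u$ minimize $F+\|\cdot\|$. Then
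\[
F(u)-F(x')-s'^\top(u-x')\le(\|x'\|-\|u\|)+(\|u\|+\|x'\|)\le2 .
\]
At corresponding points, each phase multiplies this Bregman difference by $n$, and the first line divides it by $R^3$. In the original coordinates, strong convexity therefore gives
\[
\tfrac12\|y_{ij}-x_i^*\|^2\le2R^3n^{-k_0}\le\tfrac12\varepsilon^2 .
\]
There are $k_0=\mathcal O(\log(nR/\varepsilon)/\log n)$ phases. Lemma \ref{lphase} and $\log n\le\lambda$ give the time bound. \qed

\subsection{Proof of Theorem \ref{tsep}}\label{psep}

(a) Put $\psi=\ell(j-1)$ on the $j$th leaf and on the $j$th agent of every path. Give each inner vertex of the binary tree the value of its leftmost leaf. The ends of the paths form $K=\kappa\ell S$ pairs. Only links of the binary tree contribute to $\Gamma$. On each of its $\log S$ levels, the differences of $\psi$ sum to $\ell S/2$. So $\Gamma\le\frac12\kappa\ell S\log S\le\lambda K$. The height is $h=\ell(S-1)\ge\frac13\sqrt{\ell n/\kappa}$, and Lemma \ref{lsim} applies.

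(b) One cluster can use a shortest-path tree, and singleton clusters need no links. In both cases $Q=D=\mathcal O(\ell\lambda)$, and Theorem \ref{tup} applies.

(c) We split the clusters by size, as in \cite{gh}. Let $\tau\triangleq\max\{D,\lceil\sqrt{\ell n/\kappa}\rceil\}$. Clusters with at most $\tau/\ell$ agents use their own spanning trees. The others use a shortest-path tree of $G$, and there are fewer than $n\ell/\tau\le\tau\kappa$ of them. Each link lies in at most one tree of the first kind, so this is a $\tau$-routing. Hence $Q\le\tau$, and Theorem \ref{tup} applies. \qed

\begin{thebibliography}{99}\small
\bibitem{guo} F. Guo, C. Wen, J. Mao, G. Li, and Y.-D. Song, ``A distributed hierarchical algorithm for multi-cluster constrained optimization,'' \emph{Automatica}, vol. 77, 2017.
\bibitem{wanghu} J. Wang and G. Hu, ``Duality-based distributed optimization with communication delays in multi-cluster networks,'' arXiv:2208.11485.
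\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' arXiv:1806.00291.
\bibitem{yarmoshik} D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, ``Decentralized optimization with mixed affine constraints,'' arXiv:2602.04479.
\bibitem{obzherin} E. Obzherin \emph{et al.}, ``Decentralized optimization with cross-coupled mixed affine constraints,'' arXiv:2609.33021.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735.
\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol. 3, 1987.
\bibitem{ak} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146.
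\bibitem{pr} D. Peleg and V. Rubinovich, ``A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction,'' \emph{SIAM J. Comput.}, vol. 30, 2000.
\bibitem{dassarma} A. Das Sarma \emph{et al.}, ``Distributed verification and hardness of distributed approximation,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{ndp} D. Nanongkai, A. Das Sarma, and G. Pandurangan, ``A tight unconditional lower bound on distributed random walk computation,'' in \emph{Proc. PODC}, 2011.
\bibitem{gh} M. Ghaffari and B. Haeupler, ``Distributed algorithms for planar networks II: Low-congestion shortcuts, MST, and min-cut,'' in \emph{Proc. SODA}, 2016.
\bibitem{hwz20} B. Haeupler, D. Wajc, and G. Zuzic, ``Network coding gaps for completion times of multiple unicasts,'' in \emph{Proc. FOCS}, 2020.
\bibitem{hwz21} B. Haeupler, D. Wajc, and G. Zuzic, ``Universally-optimal distributed algorithms for known topologies,'' in \emph{Proc. STOC}, 2021; arXiv:2104.03932.
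\bibitem{laplace} I. Anagnostides \textcircled{r} C. Lenzen \textcircled{r} B. Haeupler \textcircled{r} G. Zuzic \textcircled{r} T. Gouleakis, ``Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts,'' arXiv:2109.05151.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{mnsw} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 57, 1998.
\bibitem{cswy} A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao, ``Informational complexity and the direct sum problem for simultaneous message complexity,'' in \emph{Proc. FOCS}, 2001.
\bibitem{mu} M. Mitzenmacher and E. Upfal, \emph{Probability and Computing}. Cambridge University Press, 2005.
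\bibitem{bartal} Y. Bartal, ``Probabilistic approximation of metric spaces and its algorithmic applications,'' in \emph{Proc. FOCS}, 1996.
\bibitem{lmr} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps,'' \emph{Combinatorica}, vol. 14, 1994.
\end{thebibliography}

\end{document}
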